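\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\piv}{\operatorname{piv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pf}{\noindent\underline{proof.} }
\newcommand{\rem}{\medskip\noindent\underline{Remark.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the error of the gamma approximation to the logarithmic potential of pencils of Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

The logarithmic potential of the condensed density of a $p\times p$ complex Gaussian pencil can be approximated by replacing each squared diagonal element of its triangular $QR$ factor by a gamma variable with the same mean and variance. When the covariance of the elements is nonsingular, with condition number $\kappa$, the error is shown to be at most $C\kappa\log^2(2\kappa)/p$ for every mean, with $C$ an absolute constant. The order in $p$ is optimal, and the order in $\kappa$ is optimal up to logarithms. Hankel pencils built from a signal in complex white noise have a singular covariance. For them the error is shown to vanish uniformly in the plane as $p\to\infty$, provided that shape parameters smaller than one are raised to one and that the logarithm of the signal-to-noise ratio is at most $p^{1-\delta}$ for some fixed $\delta>0$.

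\medskip
{\it Key words:} random determinants, condensed density, Bartlett decomposition, Hankel pencils, logarithmic potentials

\section*{Introduction}

Let $G(z)=G_1-zG_0$, $z\in\C$, be a $p\times p$ random pencil such that the real and imaginary parts of the elements of $G_0,G_1$ are jointly Gaussian. The condensed density $h$ of its generalized eigenvalues is the expectation of their counting measure divided by $p$. In the sense of distributions it is given by \cite{ham,bar05}
$$h=\frac1{4\pi}\Delta u,\qquad u(z)=\frac1pE\log|\det G(z)|^2 .$$
If $G(z)=QR$ is the $QR$ factorization and $X_k=|R_{kk}|^2$, then $u=\frac1p\sum_kE\log X_k$. For centered white noise, Bartlett's decomposition \cite{bart} says that $X_k$ is a gamma variable of shape $p-k+1$. In general it is not.

Barone \cite{bar} expanded the density of $X_k$ in a Laguerre series. The leading term is the gamma density with shape and scale
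$$\alpha_k=\frac{(EX_k)^2}{\Var X_k},\qquad \beta_k=\frac{\Var X_k}{EX_k}.$$
The main theorem of that paper, \cite[Theorem 2]{bar}, approximates $u$ by the contribution of these leading terms,
$$\tilde u(z)=\frac1p\sum_{k=1}^p\left[\log\beta_k(z)+\Psi(\alpha_k(z))\right],$$
where $\Psi$ is the digamma function. This formula underlies the estimators for moment problems in \cite{bar,bar12}. The error bound in \cite{bar} involves constants which depend on all the moments of $X_k$, and it does not say how the error behaves with the dimension, the mean or the covariance. That the error is small is conjectured there, in the Remark after Theorem 1, and is supported by simulations.

In this paper the worst case size of the error is determined. Let $\Sigma(z)$ be the $2p^2\times2p^2$ covariance matrix of the real and imaginary parts of the elements of $G(z)$. When it is nonsingular, let $\kappa(z)$ be the ratio of its largest to its smallest eigenvalue. Theorems \ref{main} and \ref{lower} give, for all $p\ge2$ and $\kappa\ge1$,
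\begin{equation}\label{two}
\frac{c\,\kappa}{p\log^2(2\kappa)}\le\sup|u(z)-\tilde u(z)|\le\frac{C\,\kappa\log^2(2\kappa)}{p}.
\end{equation}
Here $c,C>0$ are absolute constants, and the supremum is over all Gaussian pencils and points with $\kappa(z)\le\kappa$. The mean is arbitrary, and neither independence nor circular symmetry is assumed. For bounded $\kappa$, therefore, $p\tilde u$ gives the expected log-determinant with an error bounded independently of the dimension. The conjecture holds when $\kappa\log^2(2\kappa)$ is small compared with $p$, and it can fail when $\kappa/\log^2(2\kappa)$ is large compared with $p$.

The Hankel pencils of the complex exponentials approximation problem have a singular covariance and need a different argument. For them we raise to one the shape parameters which are smaller than one, keeping the means. Theorem \ref{hankel} bounds the error of this modified approximation by
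$$C\log^2(2p)\left(\frac{\log(2p\rho)}{p}\right)^{1/8}$$
for every $z$ and every signal, where $\rho-1$ is the signal-to-noise power ratio. For the unmodified $\tilde u$ in the Hankel case only a one-sided bound is proved. None of the proofs uses the Laguerre expansion.

The law of the triangular factor of a general Gaussian matrix is also considered in \cite{bar11}. For independent rows with a common covariance, $X_k$ appears in communication theory as the zero-forcing signal-to-noise ratio in Rician fading. In that setting the exact law for a mean of rank one, and a condition under which the law is gamma, are given in \cite{sir1,sir2}. We know of no earlier bound on $u-\tilde u$ which is uniform in the mean.

Several of our tools come from other problems. The computation in Lemma \ref{exact}, by a change of variables at one vector followed by Fourier inversion on the sphere, follows the method of Edelman, Kostlan and Shub \cite{eks} as developed by Maltsev and Osman \cite{mo}. The latter authors estimate such integrals under local law hypotheses on the mean; the estimates below need no hypothesis on it. Lemma \ref{wegner} is a form of Wegner's spectral averaging \cite{weg}, which was applied to the Fourier coefficients of symmetric Toeplitz matrices by Sen and Vir\'ag \cite{sv}. Lemma \ref{slow} uses the displacement structure of \cite{kkm}.

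Section 1 collects some elementary estimates. Section 2 contains the upper bound in (\ref{two}) and its consequence for the condensed density. Section 3 deals with the Hankel case. The examples which give the lower bound are in Section 4.

\section{Preliminaries}

The letters $C,c$ denote positive absolute constants which may change from line to line. The adjoint of $M$ is $M^*$, and a scalar added to a matrix stands for that multiple of the identity. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. A random vector or matrix is called standard if its elements are independent with density $\pi^{-1}e^{-|w|^2}$ on $\C$.

For a positive random variable $X$ with $X^2$ and $\log X$ integrable, let
$$v(X)=\frac{\Var X}{(EX)^2},\qquad J(X)=\log EX-E\log X\ge0,\qquad e(X)=\omega(v(X))-J(X),$$
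where $\omega(v)=\log(1/v)-\Psi(1/v)$ and $\omega(0)=0$. These quantities do not change when $X$ is multiplied by a positive constant. Since $\alpha_k=1/v(X_k)$ and $\alpha_k\beta_k=EX_k$,
\begin{equation}\label{sum}
u-\tilde u=\frac1p\sum_{k=1}^pe(X_k).
\end{equation}
In Binet's formula $\omega(v)=\int_0^\infty[(1-e^{-t})^{-1}-t^{-1}]e^{-t/v}dt$ the bracket lies between $1/2$ and $\min(1,1/2+t/12)$. Hence
\begin{equation}\label{binet}
v/2\le\omega(v)\le\min(v,\;v/2+v^2/12).
\end{equation}
We measure the distance of a positive random variable $T$ from $1$ by
$$D(T)=\|T-1\|_3+\|\log T\|_3 .$$

\begin{lemma}\label{elem}
(a) If $D(T)\le1/2$, then $v(T)\le CD(T)^2$ and $|e(T)|\le CD(T)^3$.

(b) Let $d\ge1$. If $E(T-1)^4\le C_0d^{-2}$ and $Ee^{-\lambda T}\le C_0\lambda^{-1/2}$ for all $\lambda>0$, then $D(T)\le C_1d^{-1/2}$, where $C_1$ depends only on $C_0$.

(c) Let $T'>0$ be measurable with respect to a $\sigma$-field, conditionally on which $D(T)\le\delta$ almost surely. Then $D(TT')\le2\delta+(1+\delta)D(T')$.
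\end{lemma}

\pf (a) As $|ET-1|\le D(T)\le1/2$, we have $D(T/ET)\le7D(T)$. This gives the bound on $v$. For all $x>0$,
$$\left|x-1-\log x-\tfrac12(x-1)^2\right|\le C\left(|x-1|^3+|\log x|^3\right).$$
Taking expectations at $x=T/ET$ gives $|J-v/2|\le CD(T)^3$. Now use (\ref{binet}).

(b) We have $ET^{-1/4}=\Gamma(1/4)^{-1}\int_0^\infty\lambda^{-3/4}Ee^{-\lambda T}d\lambda$, which is bounded in terms of $C_0$. Hence so is $\|1_{T<1/2}\log T\|_{12}$. Since $P(T<1/2)\le16C_0d^{-2}$, H\"older's inequality gives $E[1_{T<1/2}|\log T|^3]=O(d^{-3/2})$. On $T\ge1/2$ we have $|\log T|\le2|T-1|$.

(c) Write $TT'-1=(T-1)T'+(T'-1)$ and $\log TT'=\log T+\log T'$, and use the triangle inequality. \eop

We use two classical facts about a standard vector $\zeta$ \cite[ch.~2]{led}. If $\mathcal A$ is closed and $P(\zeta\in\mathcal A)\ge1/2$, then $P(\operatorname{dist}(\zeta,\mathcal A)>t)\le\frac12e^{-t^2}$ for $t\ge0$. If $f$ is real and $L$-Lipschitz, then
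\begin{equation}\label{herbst}
\log Ee^{2f(\zeta)}\le2Ef(\zeta)+L^2 .
\end{equation}

\begin{lemma}\label{iso}
Let $L>0$ and let $\Phi>0$ satisfy $\Phi(x)\le(1+L\|x-y\|)^2\Phi(y)$ for all $x,y$. Let $\mu$ be a median of $\Phi(\zeta)$ and $T=\Phi(\zeta)/\mu$. Then $\max(T,1/T)=(1+L\xi)^2$, where $\xi\ge0$ and $P(\xi>t)\le e^{-t^2}$ for $t\ge 0$. Moreover
$$D(T)\le C(L+L^2),\qquad \log\|T\|_2+E|\log T|\le C\log(2+L),$$
$$ET^2\le C(1+L^2)\log(2+L)\,(ET)^2 .$$
\end{lemma}

\pf The tail bound follows by applying the first fact to $\{\Phi\le\mu\}$ and to $\{\Phi\ge\mu\}$. It implies the next two inequalities. For the last one let $t^2=8\log(2+L)$. By the Cauchy--Schwarz inequality,
$$ET^2\le(1+Lt)^2ET+E[1_{\xi>t}(1+L\xi)^4]\le(1+Lt)^2ET+C(1+L)^4e^{-t^2/2}.$$
The last term is at most $C$, and $ET\ge1/2$. \eop

The $k$-th pivot of a positive definite matrix $\Omega$ is
$$\piv_k\Omega=\min\{x^*\Omega x:\ x_k=1,\ x_j=0\mbox{ for }j>k\}.$$
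The pivots are monotone in $\Omega$, their product is $\det\Omega$, and $X_k=\piv_k(G^*G)$. For a $p\times p$ matrix $H$ and $t>0$ let
$$F_k(H,t)=\piv_k(H^*H+t).$$
Then $F_k(H,t)$ is nondecreasing in $t$ and $F_k(H,t)/t$ is nonincreasing. The minimizer $x$ satisfies $t\|x\|^2\le F_k(H,t)$. Using it as a trial vector for another matrix $H'$ we get
\begin{equation}\label{mod}
F_k(H',t)\le\left(1+t^{-1/2}\|H'-H\|_F\right)^2F_k(H,t).
\end{equation}

\section{Error of the closed form approximation}

We first consider white noise with an arbitrary mean. Let $1\le d\le p$ and let $A=M+W$ be a $p\times(p-d)$ matrix, with $M$ deterministic and $W$ standard. Fix $g\in\C^p$, $g\ne0$, and let $X$ be the squared distance of $g$ from the range of $A$. Put
$$S=MM^*,\qquad K_w=(S+w)^{-1},\qquad V(w)=g^*K_wg .$$
Note that $\Re V(w)>0$ when $\Re w>0$. Since $S$ has at least $d$ zero eigenvalues, there is a unique $\tau>0$ such that
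\begin{equation}\label{tau}
\tr K_\tau=1,
\end{equation}
and $\tau\ge d$. When $f(V)$ is a polynomial, or $f(V)=(1+\lambda V)^{-1}$ with $\lambda>0$, define
$$\I[f]=\int_0^\infty\! dt\int_{\tau-i\infty}^{\tau+i\infty}\frac{dw}{2\pi i}\,e^{w-t}\,\frac{\det(S+t)}{\det(S+w)}
\Big[\tr(K_tK_w)f(V(w))+g^*K_wK_tK_wg\,f'(V(w))\Big].$$
Let $Z_d$ be a gamma variable with shape $d$ and scale $1$.

\begin{lemma}\label{exact}
For $q=0,1,2,\dots$ and $\lambda>0$,
$$EX^q=E[Z_d^q]\;\I[V^q],\qquad Ee^{-\lambda X/d}\le\I[(1+\lambda V)^{-1}].$$
\end{lemma}

\pf Append $d-1$ independent standard columns to $A$. This gives a $p\times(p-1)$ matrix $A'$ whose mean $M'$ satisfies $M'M'^*=S$. Let $\nu$ be a unit vector, with uniform phase, spanning $\ker A'^*$. Given $A$, it is uniform on the unit sphere of $\ker A^*$. Hence
$$|g^*\nu|^2=X\mathcal B,$$
where $\mathcal B$ is a Beta$(1,d-1)$ variable independent of $X$, and $\mathcal B=1$ if $d=1$.

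We compute the law of $\nu$. Fix a unit vector $n$ and a $p\times(p-1)$ isometry $P$ onto $n^\perp$. The matrix $B=A'^*P$ and the vector $A'^*n$ are independent, and $\ker A'^*$ is spanned by $n+Px$ with $x=-B^{-1}A'^*n$. The vector $x$ has the continuous density
$$\pi^{1-p}E\left[|\det B|^2\exp(-\|Bx+M'^*n\|^2)\right].$$
Its value at $x=0$ is $\pi^{1-p}e^{-n^*Sn}E|\det B|^2$. Distinct minors of a standard matrix are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!=\int_0^\infty t^je^{-t}dt$. Expanding $\det B$ in minors of its mean and of its noise, we obtain
$$E|\det B|^2=\int_0^\infty e^{-t}\det(P^*SP+t)\,dt=\int_0^\infty e^{-t}\det(S+t)\,n^*K_tn\,dt .$$
When $M=0$ this equals $(p-1)!$ and $\nu$ is uniform. So the density of $\nu$ with respect to the uniform probability $dn$ on the unit sphere is
\begin{equation}\label{null}
\frac{e^{-n^*Sn}}{(p-1)!}\int_0^\infty e^{-t}\det(S+t)\,n^*K_tn\,dt .
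\end{equation}

Let $\psi(y)$ be $y^q$ or $e^{-\lambda y}$, and let $f(V)=\int_0^\infty\psi(Vy)e^{-y}dy$. Thus $f(V)$ is $q!V^q$ or $(1+\lambda V)^{-1}$. For fixed $t>0$ put
$$\chi_t(r)=\frac{r^{p}}{(p-1)!}\int n^*K_tn\;\psi(r|g^*n|^2)\,e^{-rn^*Sn}\,dn,\qquad r>0.$$
By (\ref{null}), $E\psi(|g^*\nu|^2)=\int_0^\infty e^{-t}\det(S+t)\chi_t(1)\,dt$. For $w>0$, polar coordinates give
$$\int_0^\infty e^{-wr}\chi_t(r)\,dr=\frac{E\left[x^*K_tx\;\psi(|g^*x|^2)\right]}{\det(S+w)},\qquad x=K_w^{1/2}\zeta,$$
with $\zeta$ standard. Write $V=V(w)$ and $x=V^{-1}K_wg\,(g^*x)+x'$. The vector $x'$ is centered, is independent of $g^*x$ and has covariance $K_w-V^{-1}K_wgg^*K_w$. The variable $y=|g^*x|^2$ is exponential with mean $V$, so that $E\psi(y)=f(V)$ and $E[y\psi(y)]=Vf(V)+V^2f'(V)$. Therefore
$$E\left[x^*K_tx\;\psi(|g^*x|^2)\right]=\tr(K_tK_w)f(V)+g^*K_wK_tK_wg\,f'(V).$$
The resulting formula for the Laplace transform extends analytically to $\Re w>0$, and the transform is $O(|w|^{-p-1})$ on the line $\Re w=\tau$. Fourier inversion at $r=1$ now gives $E\psi(X\mathcal B)=\I[f]$.

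The first claim follows from $E\mathcal B^q=q!/EZ_d^q$. The second follows from $E\mathcal B=1/d$ and Jensen's inequality. \eop

\begin{lemma}\label{conc}
For every $M$ and every $g\neq0$, $\;D\big(X/(d\,g^*K_\tau g)\big)\le Cd^{-1/2}$.
\end{lemma}

\pf Let $s_j$ be the eigenvalues of $S$ and put
$$r_j=\frac{\tau}{s_j+\tau}\in(0,1],\qquad N=\sum_jr_j^2\ge d,\qquad N_*=\max(N,2).$$
By (\ref{tau}), $\sum_jr_j=\tau$. In $\I[f]$ substitute $t=\tau(1+a)$ and $w=\tau(1+ib)$, with $a>-1$ and $b\in\R$. The ratio $\theta=V(w)/V(\tau)$ is a convex combination $\sum_jc_j/(1+ibr_j)$ of numbers lying in one quadrant. Hence
\begin{equation}\label{theta}
|\theta|\le1,\qquad|\theta-1|\le\frac{|b|}{\sqrt{1+b^2}},\qquad
\sqrt2\,|\theta|\ge\sum_j\frac{c_j}{|1+ibr_j|}\ge\frac1{\sqrt{1+b^2}} .
\end{equation}
In particular $|g^*K_wK_tK_wg|\le\sqrt2\,|V(w)|\,\|K_tK_w\|$. It follows that
$$|\I[f]|\le\int_{-1}^\infty\!da\int_\R db\,\Big[|f(V)|\sum_jA_j(a)B_j(b)+|Vf'(V)|\max_jA_j(a)B_j(b)\Big],$$
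where $V=V(w)$ and
$$A_j(a)=e^{-ar_j}\prod_{l\ne j}(1+ar_l)e^{-ar_l},\qquad
B_j(b)=\frac{r_j^2}{|1+ibr_j|}\prod_l\frac1{|1+ibr_l|}.$$

For $x>-1$ we have $\log(1+x)-x\le-x^2/(2+2|x|)$. Therefore
$$A_j(a)\le\exp\left(-ar_j-\frac{(N-r_j^2)a^2}{2+2|a|}\right)\le e^{5/4}\exp\left(-\frac{Na^2}{2+2|a|}\right),$$
and the integral of the right side is at most $CN^{-1/2}$. Next we claim that
$$\sum_jB_j(b)\le2N(1+b^2)^{-N_*/2},\qquad\max_jB_j(b)\le2(1+b^2)^{-N_*/2}.$$
If $N\ge2$, this follows from $1+b^2r^2\ge(1+b^2)^{r^2}$ for $0\le r\le1$. If $N<2$, label the eigenvalues so that $r_1=1$ and put $N'=N-1<1$. Then $\prod_{l>1}|1+ibr_l|^2\ge1+N'b^2$, and
$$\sum_jB_j(b)\le\frac1{1+b^2}+\frac{N'}{\sqrt{(1+b^2)(1+N'b^2)}}\le\frac2{1+b^2}.$$
This proves the claim, and we conclude that
\begin{equation}\label{master}
|\I[f]|\le C\sqrt N\int_\R\left(|f(V)|+\frac{|Vf'(V)|}{N}\right)\frac{db}{(1+b^2)^{N_*/2}} .
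\end{equation}

Let $T=X/(dV(\tau))$. By Lemma \ref{exact}, $E(T-1)^4=\I[f]$ for the polynomial $f(V)=E(\theta Z_d/d-1)^4$, where $\theta=V/V(\tau)$. By (\ref{theta}),
$$\|\theta Z_d/d-1\|_4\le C\delta,\qquad\delta=d^{-1/2}+|b|(1+b^2)^{-1/2}.$$
So $|f|\le C\delta^4$ and, by H\"older's inequality, $|Vf'|\le C\delta^3$. For $0\le j\le4$, Euler's beta integral gives
$$\int_\R\frac{|b|^j\,db}{(1+b^2)^{(N_*+j)/2}}=\mathrm B\left(\frac{j+1}2,\frac{N_*-1}2\right)\le CN^{-(j+1)/2}.$$
As $N\ge d$, (\ref{master}) yields $E(T-1)^4\le Cd^{-2}$.

Now take $f(V)=(1+\lambda\theta)^{-1}$. Since $\Re\theta>0$, (\ref{theta}) gives
$$|Vf'|\le|f|\le(\lambda|\theta|)^{-1/2}\le C\lambda^{-1/2}(1+b^2)^{1/4}.$$
By Lemma \ref{exact} and (\ref{master}),
$$Ee^{-\lambda T}\le C\lambda^{-1/2}\sqrt N\;\mathrm B\left(\frac12,\frac{N_*}2-\frac34\right)\le C\lambda^{-1/2}.$$
Lemma \ref{elem}(b) completes the proof. \eop

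Fix $k$ and let $d=p-k+1$. For a deterministic $p\times p$ matrix $H$, let $M$ consist of its first $k-1$ columns and let $m$ be its $k$-th column. With $\tau=\tau(H)$ given by (\ref{tau}), define
$$\phi_k(H)=d\,(1+m^*K_\tau m)=\frac{d\,F_k(H,\tau)}{\tau}.$$
The two expressions agree because $\min_x(\|Mx+m\|^2+\tau\|x\|^2)=\tau\,m^*K_\tau m$.

\begin{lemma}\label{phi}
(a) If $G=H+W$ with $W$ standard, then $D(X_k/\phi_k(H))\le Cd^{-1/2}$.

(b) For all $H,H'$, $\;\phi_k(H')\le(1+2d^{-1/2}\|H'-H\|_F)^2\phi_k(H)$.
\end{lemma}

\pf (a) The $k$-th column of $G$ is $g=m+\zeta$, where $\zeta$ is standard and independent of the previous columns. Write $K=K_\tau$, $a=m^*Km$ and $T'=g^*Kg/(1+a)$. By Lemma \ref{conc}, applied conditionally on $g$, and Lemma \ref{elem}(c), it suffices to show that $D(T')\le Cd^{-1/2}$.

We have $\tr K=1$ and $\|K\|\le1/d$. Hence
$$(1+a)\|T'-1\|_4=\|2\Re\,m^*K\zeta+\zeta^*K\zeta-\tr K\|_4\le C(\|Km\|+\|K\|_F)\le Cd^{-1/2}(\sqrt a+1).$$
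Moreover, for $\lambda>0$,
$$Ee^{-\lambda g^*Kg}=\frac{\exp(-\lambda m^*K(1+\lambda K)^{-1}m)}{\det(1+\lambda K)}
\le\frac{e^{-\lambda a/(1+\lambda)}}{1+\lambda}\le\frac1{1+\lambda(1+a)} .$$
Thus $Ee^{-\lambda T'}\le(1+\lambda)^{-1}\le\lambda^{-1/2}$, and Lemma \ref{elem}(b) applies.

(b) In terms of the singular values $\sigma_j$ of $M$, equation (\ref{tau}) reads $d/\tau+\sum_j(\sigma_j^2+\tau)^{-1}=1$. Put $\Theta=\tr K_\tau^2\ge d/\tau^2$. Implicit differentiation and the inequality $4\sigma_j^2\tau\le(\sigma_j^2+\tau)^2$ give
$$\sum_j\left(\frac{\partial\tau}{\partial\sigma_j}\right)^2=\frac1{\Theta^2}\sum_j\frac{4\sigma_j^2}{(\sigma_j^2+\tau)^4}\le\frac1{\tau\Theta}\le\frac\tau d .$$
So $\sqrt\tau$ is a $\frac12$-Lipschitz function of the vector of singular values. That vector, arranged in decreasing order, is a $1$-Lipschitz function of $M$ in the Frobenius norm \cite{mir}. With $\delta=\|H'-H\|_F$ and $\tau'=\tau(H')$ we thus have $|\sqrt{\tau'}-\sqrt\tau|\le\delta/2$.

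If $\tau'\ge\tau$, then $\phi_k(H')\le dF_k(H',\tau)/\tau$, and the claim follows from (\ref{mod}) and $\tau\ge d$. If $\tau'<\tau$, then (\ref{mod}) gives
$$\phi_k(H')\le\frac{dF_k(H',\tau)}{\tau'}\le\frac{(\sqrt\tau+\delta)^2}{\tau'}\,\phi_k(H)\le\left(1+\frac{3\delta}{2\sqrt{\tau'}}\right)^2\phi_k(H),$$
and $\tau'\ge d$. \eop

The main result follows by splitting off a white component from the noise.

\begin{theorem}\label{main}
Let $G(z)$ be a Gaussian pencil with arbitrary mean. Let $z$ be a point where $\Sigma(z)$ is nonsingular, and put $\kappa=\kappa(z)$ and $x_k=\kappa/(p-k+1)$. Then, for $k=1,\dots,p$,
$$\frac1{\alpha_k}\le Cx_k\log(2+x_k),\qquad
|E\log X_k-\log\beta_k-\Psi(\alpha_k)|\le C\min\left\{x_k^{3/2},\,x_k\log(2+x_k)\right\}.$$
Consequently
$$|u(z)-\tilde u(z)|\le\frac{C\,\kappa\log^2(2\kappa)}p .$$
\end{theorem}

\pf By scaling we may assume that the smallest eigenvalue of $\Sigma=\Sigma(z)$ is $1/2$. Then $G(z)$ has the law of $H+W$, where $W$ is standard and $H$ is an independent Gaussian matrix with real covariance $\Sigma-\frac12$. We can write $H=EG(z)+\mathcal M\zeta$, where $\zeta$ is a standard vector and $\mathcal M$ is a real-linear map with $\|\mathcal My\|_F\le\sqrt\kappa\,\|y\|$.

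Fix $k$ and put $d=p-k+1$, $x=x_k$. By Lemma \ref{phi}(b), the function $\zeta\mapsto\phi_k(H)$ satisfies the hypothesis of Lemma \ref{iso} with $L=2\sqrt x$. Let $\mu_k$ be a median of it and write
$$X_k/\mu_k=TT',\qquad T=X_k/\phi_k(H),\qquad T'=\phi_k(H)/\mu_k .$$
Conditionally on $H$, Lemma \ref{phi}(a) gives $D(T)\le Cd^{-1/2}$. By Lemma \ref{iso} and Lemma \ref{elem}(c),
\begin{equation}\label{Dbound}
D(X_k/\mu_k)\le C(\sqrt x+x).
\end{equation}
Choose an absolute constant $c_0>0$ such that the right side is at most $1/2$ for $x\le c_0$. For such $x$, Lemma \ref{elem}(a) gives $v(X_k)\le Cx$ and $|e(X_k)|\le Cx^{3/2}$.

Let now $x>c_0$. The conditional expectations of $T^2$ and $|\log T|$ given $H$ are at most $C$. By Jensen's inequality, $c\le E[T\,|\,H]\le C$. Hence Lemma \ref{iso} gives
$$1+v(X_k)\le C\,\frac{ET'^2}{(ET')^2}\le Cx\log(2+x),\qquad J(X_k)\le C+J(T')\le C\log(2+x).$$
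By (\ref{binet}), $|e(X_k)|\le\max(v(X_k),J(X_k))\le Cx\log(2+x)$. The two cases together prove the bounds for each $k$. Finally, by (\ref{sum}),
$$p\,|u-\tilde u|\le C\sum_{d\le\kappa}\frac\kappa d\log(2+\kappa)+C\sum_{d>\kappa}\left(\frac\kappa d\right)^{3/2}\le C\kappa\log^2(2\kappa).$$
\eop

\begin{corollary}\label{dens}
Assume that the joint real covariance of $(G_0,G_1)$ is nonsingular, with condition number $\kappa$. Then $\sup_{z\in\C}|u(z)-\tilde u(z)|\le C\kappa\log^2(2\kappa)/p$. The distribution $\tilde h=\frac1{4\pi}\Delta\tilde u$ satisfies
$$|\langle h-\tilde h,\varphi\rangle|\le\frac{C\,\kappa\log^2(2\kappa)}p\int_\C|\Delta\varphi|$$
for every smooth compactly supported $\varphi$.
\end{corollary}

\pf The real matrix of the map $(G_0,G_1)\mapsto(1+|z|^2)^{-1/2}(G_1-zG_0)$ has orthonormal rows, so $\kappa(z)\le\kappa$ for all $z$. Apply Theorem \ref{main} and the identity $4\pi\langle h-\tilde h,\varphi\rangle=\int(u-\tilde u)\Delta\varphi$. \eop

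\rem Multiplying $G(z)$ on the right by a deterministic invertible upper triangular matrix multiplies each $X_k$ by a constant, and leaves $u-\tilde u$ unchanged. Suppose that the rows of $G(z)$ are independent circular Gaussian vectors with arbitrary means and a common nonsingular covariance. They can be whitened in this way, so the error is at most $C/p$ however ill conditioned that covariance is.

\section{Error of the approximation in the Hankel case}

Let $p\ge2$ and $a_j=s_j+\sigma\zeta_j$, $j=0,\dots,2p-1$, where $s\in\C^{2p}$ is any signal, $\sigma>0$ and $\zeta$ is standard. In this section $G_0=(a_{i+j})$ and $G_1=(a_{i+j+1})$, $0\le i,j<p$. Put
$$\rho=1+\frac{\|s\|^2}{2p\sigma^2}.$$
We fix $z$ and normalize the pencil as
$$H=\frac{G(z)}{\sigma(1+|z|)\sqrt p}=(b_{i+j}),\qquad b_j=\frac{a_{j+1}-za_j}{\sigma(1+|z|)\sqrt p},\quad j=0,\dots,2p-2 .$$
We have $\|b\|\le\|a\|/(\sigma\sqrt p)$ and $\|H\|_F\le\sqrt p\,\|b\|$. Thus $E\|b\|^2\le2\rho$, and $\zeta\mapsto H$ is $1$-Lipschitz for the Frobenius norm.

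For $\eta>0$ let $Y_k=F_k(H,\eta^2)$. We show first that these regularized pivots are close on average to the true ones. We then show that they vary slowly with $k$ and that their local averages are concentrated.

\begin{lemma}\label{wegner}
For every $s$, $z$ and $\eta>0$,
$$\sum_{k=1}^pE\log\frac{Y_k}{\piv_k(H^*H)}\le C\eta\,p\log(2p).$$
\end{lemma}

\pf Write $z=|z|e^{i\vartheta}$ and let $w_l=e^{i\vartheta+i\pi(2l-1)/p}$, $l=1,\dots,p$. The vectors $(2p)^{-1/2}(w_l^j)_{0\le j<2p}$ are orthonormal. The coefficients $\gamma_l$ of $\zeta$ along them are standard and independent of the remaining component of $\zeta$. The vectors $f_l=p^{-1/2}(w_l^j)_{0\le j<p}$ are the columns of a unitary matrix $U$, and $\gamma_l$ contributes to $H$ the term
$$c_l\gamma_lf_lf_l^T,\qquad c_l=\frac{w_l-z}{\sqrt2\,(1+|z|)} .$$
Hence the complex symmetric matrix $B=U^*H\overline U$, which has the singular values of $H$, is the sum of $\diag(c_l\gamma_l)$ and a matrix independent of the $\gamma_l$. Since $\sqrt2\,|c_l|\ge\sin(\pi(2l-1)/(2p))$, we have $\sum_l|c_l|^{-1}\le Cp\log(2p)$.

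Fix $l$ and $t>0$, and put $x=t[(B^*B+t^2)^{-1}]_{ll}$ and $y=[B(B^*B+t^2)^{-1}]_{ll}$. By symmetry $BB^*=\overline{B^*B}$. Therefore the principal submatrix with indices $l,p+l$ of
$$\left[\begin{array}{cc}t&B\\-B^*&t\end{array}\right]^{-1}\qquad\mbox{is}\qquad\left[\begin{array}{cc}x&-y\\ \bar y&x\end{array}\right].$$
The inverse of this $2\times2$ matrix is a Schur complement. Comparing upper right elements gives
$$\frac y{x^2+|y|^2}=B_{ll}-y_0,$$
where $y_0$ does not depend on $B_{ll}$. The left side has modulus at most $1/(2x)$, so $2x\le|B_{ll}-y_0|^{-1}$. Integrating over $\gamma_l$, which has a bounded density on $\C$, we get $Ex\le C/|c_l|$. It remains to sum over $l$ and to use
$$\sum_k\log\frac{Y_k}{\piv_k(H^*H)}=\log\frac{\det(B^*B+\eta^2)}{\det B^*B}=\int_0^\eta2t\,\tr(B^*B+t^2)^{-1}dt .$$
\eop

\begin{lemma}\label{slow}
Let $\Lambda=\log(1+\|b\|^2/\eta^2)$.

(a) We have $0\le\log(Y_k/\eta^2)\le\Lambda$. There are $\iota_1,\dots,\iota_{p-1}\ge0$ such that $\log Y_{k+1}\le\log Y_k+\iota_k$ and $\sum_k\iota_k\le\Lambda$.

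(b) For $1\le m\le k\le p$, the average $\ell_k=\frac1m\sum_{j=k-m+1}^k\log Y_j$ is a $2/(\eta\sqrt m)$-Lipschitz function of $H$ in the Frobenius norm.
\end{lemma}

\pf (a) The first claim follows from the definition of $Y_k$, since each column of $H$ has norm at most $\|b\|$. Let $\Omega'$ and $\Omega''$ be the leading and the trailing principal submatrices of order $p-1$ of $\Omega=H^*H+\eta^2$. The Hankel structure gives
$$\Omega''_{ij}=\Omega'_{ij}+\bar b_{p+i}b_{p+j}-\bar b_ib_j,\qquad0\le i,j\le p-2 .$$
Thus $\Omega''\le\Omega'+yy^*$ with $y=(\bar b_{p+i})$. Restricting the minimum which defines $Y_{k+1}$ to vectors with zero first component, we get
$$Y_{k+1}\le\piv_k\Omega''\le\piv_k(\Omega'+yy^*),\qquad\mbox{while}\qquad Y_k=\piv_k\Omega' .$$
Let $\iota_k=\log\piv_k(\Omega'+yy^*)-\log\piv_k\Omega'\ge0$. Then $\sum_k\iota_k=\log(1+y^*\Omega'^{-1}y)\le\Lambda$.

(b) Let $x_j$ be the minimizer which defines $Y_j$. Let $\Phi$ be the matrix with columns $x_j/\sqrt{Y_j}$, $k-m<j\le k$. These columns are orthonormal with respect to $\Omega$, that is,
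$$(H\Phi)^*H\Phi+\eta^2\Phi^*\Phi=I_m .$$
So $\|H\Phi\|_F\le\sqrt m$ and $\|\Phi\|\le1/\eta$. The derivative of $m\ell_k$ in a direction $\dot H$ is $2\Re\tr[(H\Phi)^*\dot H\Phi]$. Its modulus is at most $2\sqrt m\,\|\dot H\|_F/\eta$. \eop

Define the modified approximation by
$$\alpha_k^+=\max(\alpha_k,1),\qquad\beta_k^+=\frac{EX_k}{\alpha_k^+},\qquad
\tilde u^+(z)=\frac1p\sum_{k=1}^p\left[\log\beta_k^++\Psi(\alpha_k^+)\right].$$
It uses the same two moments of each $X_k$ as $\tilde u$ does. A shape of at least one is also implicit in the estimator of \cite[Section 3]{bar}, which takes $\beta_k(\alpha_k-1)$ as the mode of the gamma density.

\begin{theorem}\label{hankel}
For the Hankel pencil above let
$$\varepsilon=\log^2(2p)\left(\frac{\log(2p\rho)}p\right)^{1/8}.$$
Then, for every $z\in\C$,
$$|u(z)-\tilde u^+(z)|\le C\varepsilon,\qquad\tilde u(z)\le u(z)+C\varepsilon,$$
and $\alpha_k^+\neq\alpha_k$ for at most $C\varepsilon p$ values of $k$.
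\end{theorem}

\pf Let
$$\delta_k=\log\|X_k\|_2-E\log X_k=J(X_k)+\tfrac12\log(1+v(X_k)).$$
Then $J(X_k)\le\delta_k$ and $\min(v(X_k),1)\le3\delta_k$. The $k$-th term of $p(u-\tilde u^+)$ is $\omega(\min(v(X_k),1))-J(X_k)$. By (\ref{sum}) and (\ref{binet}), all three claims follow once we prove that $\sum_k\delta_k\le C\varepsilon p$.

Now $X_k$ is a constant multiple of $\piv_k(H^*H)$, which is at most $Y_k$. Hence Lemma \ref{wegner} gives
\begin{equation}\label{red}
\sum_k\delta_k\le C\eta\,p\log(2p)+\sum_k\delta_k',\qquad\delta_k'=\log\|Y_k\|_2-E\log Y_k .
\end{equation}
By (\ref{mod}), Lemma \ref{iso} applies to $Y_k$ with $L=1/\eta$. In particular
\begin{equation}\label{crude}
\delta_k'\le C\log(2+1/\eta).
\end{equation}
Put $\lambda=\log(2p\rho)>1$. If $\lambda>p$, the choice $\eta=1$ in (\ref{red}) and (\ref{crude}) finishes the proof. Otherwise let
$$\eta=(\lambda/p)^{1/8}\in[p^{-1/8},1],\qquad m=\lceil\eta^{-3}\rceil\le p .$$
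Since $\log^2(e+x)$ is concave for $x\ge0$, we have $\|\Lambda\|_2\le\log(e+2\rho/\eta^2)\le C\lambda$. By (\ref{crude}), the indices $k<m$ contribute at most $Cm\lambda$ to $\sum_k\delta_k'$.

For $k\ge m$ let $I_k=\sum_{j=k-m+1}^{k-1}\iota_j$. By Lemma \ref{slow}(a), $\log Y_k\le\ell_k+I_k$ and $\sum_kI_k\le m\Lambda$. Apply Jensen's inequality under the probability with density $\Pi_k=Y_k^2/EY_k^2$, and then (\ref{herbst}) with Lemma \ref{slow}(b). We obtain
$$EY_k^2\,\exp(-2E[\Pi_kI_k])\le E[Y_k^2e^{-2I_k}]\le Ee^{2\ell_k}\le\exp\left(2E\ell_k+\frac4{m\eta^2}\right).$$
Hence
\begin{equation}\label{three}
\delta_k'\le E[\ell_k-\log Y_k]+\frac2{m\eta^2}+E[\Pi_kI_k].
\end{equation}

We sum (\ref{three}) over $k\ge m$. The numbers $\log(Y_j/\eta^2)$ lie in $[0,\Lambda]$, and each has total weight at most one in $\sum_{k\ge m}(\ell_k-\log\eta^2)$. So $\sum_{k\ge m}(\ell_k-\log Y_k)\le m\Lambda$. Next, $EY_k^2$ is at least half the square of a median of $Y_k$. Lemma \ref{iso} and a union bound therefore give $\max_k\Pi_k\le2(1+\xi/\eta)^4$, where $P(\xi>t)\le pe^{-t^2}$. It follows that
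$$\sum_{k\ge m}E[\Pi_kI_k]\le2m\,\|(1+\xi/\eta)^4\|_2\,\|\Lambda\|_2\le Cm\lambda\,\eta^{-4}\log^2(2p).$$
Inserting these bounds in (\ref{red}), and using $\eta^{-3}\le m\le2\eta^{-3}$ and $\lambda/p=\eta^8$, we get
$$\frac1p\sum_k\delta_k\le C\left(\eta\log(2p)+\frac1{m\eta^2}+\frac{m\lambda\log^2(2p)}{p\,\eta^4}\right)\le C\eta\log^2(2p)=C\varepsilon .$$
\eop

\rem For a fixed linear combination of complex exponentials $\xi_j^k$ with $|\xi_j|\le1$, and fixed $\sigma$, the quantity $\rho$ is bounded. Then $\varepsilon=O(p^{-1/8}\log^2p)$. More generally, $\varepsilon\to0$ whenever $\log\rho\le p^{1-\delta}$ for a fixed $\delta>0$. The bound passes to the condensed density as in Corollary \ref{dens}. We do not claim that the exponent $1/8$ is optimal. Whether $u-\tilde u\to0$ for Hankel pencils without modifying the shapes is left open: the proof controls the average of $\log(1+1/\alpha_k)$, whereas one would need the average of $1/\alpha_k$.

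\section{Examples}

Two examples, each reducing to a $2\times2$ matrix, show that the last bound of Theorem \ref{main} can be improved at most by logarithms of $\kappa$.

\begin{theorem}\label{lower}
For every $p\ge2$ and $\kappa\ge1$ there is a $p\times p$ Gaussian pencil with independent elements such that $\kappa(z)\le\kappa$ for all $z$ and
$$|u(0)-\tilde u(0)|\ge\frac{c\,\kappa}{p\log^2(2\kappa)} .$$
In particular, for each $p\ge2$ the error is unbounded over all Gaussian pencils.
\end{theorem}

\pf Let $W_0,W_1$ be independent standard matrices and $0<\epsilon\le1$. Let $M$ be a $2\times2$ matrix and put
$$G_0=\diag(I_{p-1},\epsilon)\,W_0,\qquad G_1=L\diag(I_{p-2},M)+\diag(I_{p-1},\epsilon)\,W_1 .$$
Then $\kappa(z)=\epsilon^{-2}$ for all $z$. We take $z=0$ and let $L\to\infty$.

Suppose that, for some constants $c_L>0$, the ratio $X_k/c_L$ converges almost surely to a positive finite variable $X_k^\infty$. By (\ref{Dbound}), $X_k/\mu_k$ and its logarithm are bounded in $L^3$ uniformly in $L$. By tightness $\log(\mu_k/c_L)$ stays bounded. So $(X_k/c_L)^2$ and $\log(X_k/c_L)$ are uniformly integrable, and $e(X_k)\to e(X_k^\infty)$. For $k\le p-2$ we have $X_k/L^2\to1$, and hence $e(X_k)\to0$. Only the last two terms of (\ref{sum}) remain.

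First take $\kappa>1$, $\epsilon=\kappa^{-1/2}$ and $M=0$. Then $X_{p-1},X_p$ converge to the corresponding quantities of $\diag(1,\epsilon)W$, where $W$ is a standard $2\times2$ matrix. These are
$$X_{p-1}^\infty=Z_2T,\qquad X_p^\infty=\frac{Z_1}{\kappa T},$$
where $Z_1,Z_2,T$ are independent and $T$ is uniform on $[1/\kappa,1]$. We have $ET^{-1}=\kappa\log\kappa/(\kappa-1)$ and $ET^{-2}=\kappa$. Therefore
$$v(X_p^\infty)=\frac{2(\kappa-1)^2}{\kappa\log^2\kappa}-1,\qquad
J(X_{p-1}^\infty)+J(X_p^\infty)=\log\frac{(\kappa+1)\log\kappa}{\kappa-1}-\Psi(1)-\Psi(2).$$
Since $\omega(v)\ge v/2$, the limit of $p(u(0)-\tilde u(0))$ is at least $\kappa/(2\log^2\kappa)$ when $\kappa$ exceeds an absolute constant $\kappa_0$.

For $1\le\kappa\le\kappa_0$ take $\epsilon=1$, and let $M_{12}=1$ be the only nonzero element of $M$. Then $X_{p-1}$ converges to a gamma variable of shape $2$, for which $e=0$. Moreover $X_p/L^2$ converges to the squared distance of a fixed unit vector from a uniformly distributed line in $\C^2$. This limit is uniform on $[0,1]$, so it has $\alpha=3$ and $\beta=1/6$. Thus
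$$p\,(u(0)-\tilde u(0))\to-1+\log6-\Psi(3)=-0.13\ldots\ne0 .$$
In both cases a sufficiently large $L$ gives the required pencil. \eop

\begin{thebibliography}{99}

\bibitem{bar} P. Barone, On the condensed density of the generalized eigenvalues of pencils of Gaussian random matrices and applications, {\it J. Multivariate Anal.} 111 (2012) 160--173. Statements are numbered as in arXiv:0801.3352.

\bibitem{bar05} P. Barone, On the distribution of poles of Pad\'e approximants to the $Z$-transform of complex Gaussian white noise, {\it J. Approx. Theory} 132 (2005) 224--240.

\bibitem{bar11} P. Barone, A generalization of Bartlett's decomposition, {\it Statist. Probab. Lett.} 81 (2011) 371--381.

\bibitem{bar12} P. Barone, On the condensed density of the zeros of the Cauchy transform of a complex atomic random measure with Gaussian moments, arXiv:1201.2014.

\bibitem{bart} M. S. Bartlett, On the theory of statistical regression, {\it Proc. Roy. Soc. Edinburgh} 53 (1933) 260--283.

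\bibitem{eks} A. Edelman, E. Kostlan, M. Shub, How many eigenvalues of a random matrix are real?, {\it J. Amer. Math. Soc.} 7 (1994) 247--267.

\bibitem{ham} J. M. Hammersley, The zeros of a random polynomial, {\it Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol. 2 (1956) 89--111.

\bibitem{kkm} T. Kailath, S.-Y. Kung, M. Morf, Displacement ranks of matrices and linear equations, {\it J. Math. Anal. Appl.} 68 (1979) 395--407.

\bibitem{led} M. Ledoux, {\it The Concentration of Measure Phenomenon}, Amer. Math. Soc., Providence, 2001.

\bibitem{mo} A. Maltsev, M. Osman, Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries, arXiv:2310.11429.

\bibitem{mir} L. Mirsky, Symmetric gauge functions and unitarily invariant norms, {\it Quart. J. Math.} 11 (1960) 50--59.

\bibitem{sv} A. Sen, B. Vir\'ag, Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix, {\it Electron. Commun. Probab.} 16 (2011) 706--711.

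\bibitem{sir1} C. Siriteanu, A. Takemura, S. Kuriki, D. St. P. Richards, H. Shin, Schur complement based analysis of MIMO zero-forcing for Rician fading, arXiv:1401.0430.

\bibitem{sir2} C. Siriteanu, A. Takemura, C. Koutschan, S. Kuriki, D. St. P. Richards, H. Shin, Exact ZF analysis and computer-algebra-aided evaluation in rank-1 LoS Rician fading, arXiv:1507.07056.

\bibitem{weg} F. Wegner, Bounds on the density of states in disordered systems, {\it Z. Phys. B} 44 (1981) 9--15.

\end{thebibliography}

\end{document}
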